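# Lower Bounds on Subroutine Calls for Asymptotic Communication for Omniscience

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified decomposition algorithm (MDA) solves communication for omniscience among $n$ users with up to $n-1$ Dilworth truncations, each made of $n-1$ submodular function minimizations (SFMs). We determine how far these counts can be reduced. For deterministic algorithms that see the source only through the outputs of truncation calls, finding the minimum sum-rate takes exactly $n-2$ calls in the worst case, and the MDA attains this number. The bound covers every step-size rule and every user ordering, and it holds for uncoded packets. With at most $M$ packets and $M\ge n^{\ln n}$, the optimal number of calls is $\Theta(\min\{n,\ln M/\ln\ln M\})$, with or without randomization, and the MDA again attains it. For algorithms that see the source only through SFM calls, testing one sum-rate takes exactly $n-1$ calls deterministically and $\Omega(n)$ calls with randomization. The two lower bounds do not multiply: a randomized algorithm solves the problem for every source with $O(n\log^3n)$ expected SFM calls.

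## I. Introduction

In communication for omniscience (CO) [1], each of $n$ users observes one component of a memoryless source, and the users broadcast until everyone knows all components. The basic task is to find the least total broadcast rate. Rates are real in the asymptotic problem and integral in the non-asymptotic one. Coded cooperative data exchange (CCDE) [2] is the case in which the users hold subsets of a set of packets.

A given sum-rate can be tested by one Dilworth truncation, which takes $n-1$ calls of submodular function minimization (SFM). The algorithms in [3], [4] combine this test with a search over the integers. For the asymptotic problem, Ding, Chan, Zhou, Kennedy and Sadeghi [5] adapted the decomposition algorithm of [6] into the MDA. It chooses each step from the last optimal partition and makes $O(n^2)$ SFM calls. The later algorithm in [7] has the cost of $O(n)$ SFMs, provided that the solver is a parametric one that handles a whole family of problems at once. For graphs with polynomially bounded capacities, an almost linear time algorithm is now known [8]. The cost of a single SFM has also fallen [9], but here we only count calls.

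These works leave open whether the step-size rule of the MDA can be improved. There is reason to expect so. Its subroutine CoordSatCapFus accepts any ordering of the users and returns $n$ rates, yet the MDA keeps the ordering fixed and extracts only one number for its next step.

In this paper, we show that the unused information does not help in the worst case. We construct CCDE systems with $n^{O(n)}$ packets on which every deterministic algorithm that uses only the outputs of this subroutine needs $n-2$ calls, and every randomized one needs $\Omega(n)$. The MDA matches the first bound exactly. It is also optimal up to a constant factor for every limit $M\ge n^{\ln n}$ on the number of packets. We then show that the $n-1$ SFM calls inside the subroutine are necessary for deterministic algorithms. Finally, we give a randomized algorithm with $O(n\log^3 n)$ expected calls to an arbitrary SFM solver. The quadratic count of [5] can therefore be improved by a factor of $n$ up to logarithms, and no further.

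We know of no earlier lower bound for CO in either model. The closest results concern SFM itself. An $\Omega(n)$ bound is proved in [10] for queries that evaluate a chain of sets. We take the idea of hidden layers at decreasing scales from [11]. Our layers must also withstand an oracle that optimizes, and they must be realized by packets. The hidden pair in Section V-A comes from [12], where it is used against evaluation queries. Our count of MDA iterations repeats Radzik's analysis of Newton's method [13]. Our algorithm draws on parametric search [14] and its random-order variants [15].

## II. System Model

Let $V$ be the set of users, with $n=|V|\ge3$. Let $H(X)$ be the entropy of the observations of $X\subseteq V$.

### A. Minimum Sum-rate and CCDE Systems

A rate vector $r$ is achievable if $r(X)\ge H(V)-H(V\setminus X)$ for all $X\subsetneq V$. The minimum of $r(V)$ over achievable vectors is $R_{\rm ACO}(V)$. In a CCDE system, $H(X)$ is the number of packets held by $X$, and the non-asymptotic optimum is $\lceil R_{\rm ACO}(V)\rceil$.

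### B. Truncation Calls and SFM Calls

We write a sum-rate estimate as $\alpha=H(V)-\lambda$ and put $h_\lambda(X)=H(X)-\lambda$ for $X\neq\emptyset$. This is the function $f^\#_\alpha$ of [5]. For a partition $\mathcal P$, let $h_\lambda[\mathcal P]=\sum_{X\in\mathcal P}h_\lambda(X)$, and define $H[\mathcal P]$ likewise. The Dilworth truncation is
$$\hat h_\lambda(U)=\min_{\mathcal P\in\Pi(U)}h_\lambda[\mathcal P],$$
where $\Pi(U)$ is the set of partitions of $U$. It has a unique finest minimizer $\mathcal P_\lambda(U)$ [16].

In both models below, $H(V)$ and all $H(\{i\})$ are given for free, and exact real arithmetic is free.

- A **truncation call** specifies $\lambda\in\mathbb R$ and an ordering $\Phi=(\phi_1,\dots,\phi_n)$. It returns $\hat h_\lambda(V_i)$ and $\mathcal P_\lambda(V_i)$ for every prefix $V_i=\{\phi_1,\dots,\phi_i\}$.
- An **SFM call** specifies $r\in\mathbb R^V$ and a nonempty family $\mathcal L\subseteq2^V$ closed under union and intersection. It returns the minimum and the minimal minimizer of $H(X)-r(X)$ over $X\in\mathcal L$.

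A truncation call reveals all intermediate partitions of CoordSatCapFus and its rates $r_{\phi_i}=\hat h_\lambda(V_i)-\hat h_\lambda(V_{i-1})$. It also reveals the entropy of each returned block $C$, since $r(C)=h_\lambda(C)$. It does not reveal the values inspected inside the SFM solver. Either type of call can evaluate $H$ on a chosen set: take $\lambda<0$, or a family with one member.

A randomized algorithm must be correct with probability at least $2/3$ on every input, and we count its expected number of calls.

## III. Preliminaries

### A. Optimal Partitions

The multivariate mutual information is
$$I(U)=\min_{\mathcal P\in\Pi(U),\,|\mathcal P|\ge2}\frac{H[\mathcal P]-H(U)}{|\mathcal P|-1},$$
with $I(U)=\infty$ for singletons. Put $\lambda^*=I(V)$. Then $R_{\rm ACO}(V)=H(V)-\lambda^*$, and $\mathcal P_{\lambda^*}(V)$ is the fundamental partition [5], [17]. By the definitions, $\hat h_\lambda(U)=h_\lambda(U)$ for $\lambda\le I(U)$, and otherwise
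$$\lambda-I(U)\ \le\ h_\lambda(U)-\hat h_\lambda(U)\ \le\ (n-1)(\lambda-I(U)).\tag{1}$$

**Lemma III.1** ([16], [18]). *The blocks of $\mathcal P_\lambda(U)$ are the maximal sets $X\subseteq U$ with $I(X)>\lambda$.*

Hence $\mathcal P_\lambda(U)$ becomes finer as $\lambda$ grows, and $\mathcal P_\lambda(V)=\{V\}$ exactly when $\lambda<\lambda^*$. One truncation thus tells whether $\lambda$ is below, equal to or above $\lambda^*$. The values at which $\mathcal P_\lambda(U)$ changes are the *critical values* of $U$. They are the breakpoints of the concave function $\lambda\mapsto\hat h_\lambda(U)$.

### B. Fusion and the MDA

**Lemma III.2** ([5]). *Let $B$ be disjoint from $U$, with $I(B)>\lambda$. Then $\mathcal P_\lambda(U\cup B)$ arises from $\mathcal P_\lambda(U)$ by fusing $B$ with the blocks in the minimal minimizer of*
$$h_\lambda\big(B\cup\textstyle\bigcup\mathcal X\big)-h_\lambda[\mathcal X],\qquad \mathcal X\subseteq\mathcal P_\lambda(U).$$
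*The minimum equals $\hat h_\lambda(U\cup B)-\hat h_\lambda(U)$.*

This is the step of CoordSatCapFus for a single user $B$. By Lemma III.1, any $B$ with $I(B)>\lambda$ may be treated as one user. The step is one SFM call, so a truncation call costs $n-1$ SFM calls. At $\lambda^*$ it returns an optimal rate vector. If $\Phi$ sorts the users by increasing weight, this vector has the least weighted sum among the optimal ones [5].

The MDA starts from the partition $\mathcal P_0$ into singletons. It sets
$$\lambda_k=\frac{H[\mathcal P_k]-H(V)}{|\mathcal P_k|-1},\qquad \mathcal P_{k+1}=\mathcal P_{\lambda_k}(V),$$
until the partition repeats. The values $\lambda_k$ decrease to $\lambda^*$ [5].

## IV. Number of Truncation Calls

**Theorem IV.1.** *Let $1\le m\le n-2$. There is a family of CCDE systems with $n$ users and at most $(17m)^{4m}$ packets on which finding $R_{\rm ACO}(V)$ from truncation calls alone requires, in the worst case, at least $m$ calls deterministically and at least $m/48$ calls with randomization.*

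The optimum is an integer throughout the family, so the bound also applies to the non-asymptotic problem.

**Corollary IV.2.** *Consider algorithms that find $R_{\rm ACO}(V)$ from truncation calls alone, on all $n$-user CCDE systems with at most $M$ packets.*

*(a) If $M\ge(17n)^{4n}$, the optimal deterministic worst-case number of calls is exactly $n-2$.*

*(b) If $n$ is large and $M\ge n^{\ln n}$, the optimal deterministic and randomized numbers are both $\Theta(\min\{n,\ln M/\ln\ln M\})$.*

*The MDA attains both bounds, when stopped as soon as it holds a partition with two blocks.*

### A. Hard CCDE Systems

First let $n=m+2$. The users are a hub $o$, a user $s$, and a set $N$ of $m$ further users. Put $E=N\cup\{s\}$.

A *key* is a sequence of *layers* $(v_1,x_1),\dots,(v_m,x_m)$, where $v_1,\dots,v_m$ is an ordering of $N$ and $x_t\in\{0,1\}$. Identify $Y\subseteq N$ with its indicator vector $(y_v)$. For $1\le t\le m+1$, let
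$$N_t=\{v_t,\dots,v_m\},\qquad \mathcal C_t=\{Y\subseteq N: y_{v_j}=x_j\text{ for all }j<t\}.$$
Let $Y_t^-$ and $Y_t^+$ be the smallest and largest members of $\mathcal C_t$. Define
$$\delta_t=m^m(7m)^{3(m+1-t)},\qquad \nu_1=9m^2\delta_1,\qquad \nu_{t+1}=\nu_t+(1-x_t)\delta_t .$$

For $Y\in\mathcal C_t\setminus\mathcal C_{t+1}$, put $k=|Y\cap N_{t+1}|$ and
$$\psi(Y)=\nu_t(|Y|+1)-\begin{cases}9m\,\delta_{t+1}\,k,&x_t=1,\\[2pt] 3m\,\delta_t\big[(1+\tfrac1m)^{m-t}-(1+\tfrac1m)^{k}\big],&x_t=0.\end{cases}\tag{2}$$
For the single member $Y$ of $\mathcal C_{m+1}$, put $\psi(Y)=\nu_{m+1}(|Y|+1)$. The subtracted terms are nonnegative and $\nu_t$ is nondecreasing, so
$$\max_{Y\subseteq N}\frac{\psi(Y)}{|Y|+1}=\nu_{m+1}.\tag{3}$$

Let $g_t(Y)=\psi(Y)-\nu_t(|Y|+1)$ for $Y\in\mathcal C_t$. The next lemma is proved in Appendix A.

**Lemma IV.3.**

*(a) There are integers $0\le w_S\le2\nu_1$ with $\psi(Y)=\sum_{S\subseteq Y}w_S$ for all $Y\subseteq N$.*

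*(b) $g_t(Y_t^+)=0$ for $1\le t\le m+1$.*

*(c) For $t\le m$, we have $|g_{t+1}|<\delta_t/4$. If $x_t=1$, then also $|g_t|<\delta_t/4$.*

Let $A=2\nu_1$ and $L=2^{m+1}A$. The packets are distributed as follows.

- For each nonempty $T\subseteq E$ there is a batch of $A$ packets. Among the users in $E$, exactly those in $T$ hold it.
- The hub holds all batch packets, except for $w_S$ packets of batch $S\cup\{s\}$ for each $S\subseteq N$.
- Each user in $E$ shares $L$ further packets with the hub alone.

The number of packets is less than
$$(m+2)L=36m^2(m+2)\,686^m\,m^{4m}\le(17m)^{4m},$$
because $36m^2(m+2)\le108^m$ and $108\cdot686<17^4$.

The value $H(V)$ and the entropies of subsets of $E$ do not depend on the key. All users in $E$ have the same entropy $\eta$. For $Y\subseteq E$,
$$K(Y):=H(V)-H(V\setminus Y)=\begin{cases}\psi(Y\setminus\{s\}),&s\in Y,\\0,&s\notin Y.\end{cases}$$
By Lemma IV.3(b), $H(\{o\})=H(V)-\nu_1(m+1)$. The free information therefore says nothing about the key.

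A *reduced query* $(\mu,\sigma)$ consists of a real $\mu$ and an ordering $\sigma$ of $N$. Let $D_j$ be the set of the first $j$ users in $\sigma$. For each $j=0,\dots,m$, the query returns the maximum and all maximizers of
$$\psi(Y)-\mu(|Y|+1)\qquad\text{over } D_j\subseteq Y\subseteq N.\tag{4}$$

**Lemma IV.4.** *We have $R_{\rm ACO}(V)=H(V)-\eta+\nu_{m+1}$. Every truncation call can be answered with one reduced query.*

*Proof.* Consider a call $(\lambda,\Phi)$ and a prefix $U$. If $o\notin U$, the answer does not depend on the key, so suppose $o\in U$.

Every block of $\mathcal P_\lambda(U)$ that avoids $o$ is a singleton. Indeed, if $\lambda<L$, then $I(\{o,e\})\ge L>\lambda$ for all $e\in E$, and $U$ is one block. If $\lambda\ge L$, take $X\subseteq E$ with $|X|\ge2$. One of its users shares fewer than $L$ packets with the others, so $I(X)<\lambda$.

Partitions of this form correspond to sets $Y$ with $V\setminus U\subseteq Y\subseteq E$, where $V\setminus Y$ is the block of the hub. With $\mu=\eta-\lambda$, the cost of such a partition is
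$$H(V)-\lambda-\mu|V\setminus U|-\big(K(Y)-\mu|Y|\big).$$
The answer for $U$ is thus determined by the maximum and the largest maximizer of $K(Y)-\mu|Y|$. Sets without $s$ have $K(Y)=0$. Sets with $s$ give problem (4) with $D_j=N\setminus U$, where $\sigma$ is the reverse of $\Phi$ on $N$.

For $U=V$, the set $Y=\emptyset$ is a maximizer exactly when $\mu\ge\nu_{m+1}$, by (3). Hence $\lambda^*=\eta-\nu_{m+1}$. ∎

### B. The Adversary

**Lemma IV.5.** *Let $t\le m$. The answer to $(\mu,\sigma)$ is determined by the first $t$ layers if*

*(i) $\mu\le\nu_t+\delta_t/2$ and $x_t=0$; or*

*(ii) $\mu>\nu_t+\delta_t/2$, $x_t=1$, and $v_t$ is the last member of $N_t$ in $\sigma$.*

*It is determined by the first $t+1$ layers if*

*(iii) $\mu>\nu_t+\delta_t/2$, $t<m$, $x_t=1$, $x_{t+1}=0$, and $v_{t+1}$ precedes $v_t$ in $\sigma$.*

*Proof.* The first $t$ layers determine $\psi$ outside $\mathcal C_{t+1}$, by (2). They also determine $\psi(Y^+_{t+1})$, by Lemma IV.3(b). For (i) and (ii), it suffices to show that no other member of $\mathcal C_{t+1}$ maximizes (4).

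In case (i), the objective on $\mathcal C_{t+1}$ is $(\nu_{t+1}-\mu)(|Y|+1)+g_{t+1}(Y)$, with $\nu_{t+1}-\mu\ge\delta_t/2$. By Lemma IV.3(c), it strictly increases under inclusion. Only $Y^+_{t+1}$ can be a maximizer in $\mathcal C_{t+1}$.

In cases (ii) and (iii), the objective on $\mathcal C_t$ is $(\nu_t-\mu)(|Y|+1)+g_t(Y)$. By Lemma IV.3(c), it strictly decreases under inclusion. A maximizer in $\mathcal C_t$ must therefore equal $D_j\cup Y_t^-$. This set lies in $\mathcal C_{t+1}$ only if $v_t\in D_j$.

In case (ii), $v_t\in D_j$ forces $N_t\subseteq D_j$, so the set is $Y^+_{t+1}$. In case (iii), it forces $v_{t+1}\in D_j$. Then no maximizer lies in $\mathcal C_{t+2}$, and the first $t+1$ layers determine $\psi$ on all other sets. ∎

*Proof of Theorem IV.1.* By Lemma IV.4, we may assume that the algorithm makes reduced queries and must find $\nu_{m+1}$.

*Deterministic algorithms.* Before query $t$, the adversary has fixed $t-1$ layers, and hence $\nu_t$ and $N_t$. It lets $v_t$ be the last member of $N_t$ in $\sigma$. It sets $x_t=0$ if $\mu\le\nu_t+\delta_t/2$, and $x_t=1$ otherwise. By Lemma IV.5, one answer is valid for all completions of the key. After fewer than $m$ queries, $x_m$ is still free, and its two values give different $\nu_{m+1}$.

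*Randomized algorithms.* Fix the coins of the algorithm and draw the key uniformly. To answer a query, expose layers in trials. If $t-1$ layers are exposed, a trial exposes the next two, or the last one if $t=m$. Stop when (i) or (iii) holds for this $t$, or when all layers are exposed.

Given the past, each trial is the last with probability at least $1/8$. A query thus exposes at most $16$ layers in expectation. If the algorithm makes $q$ queries in expectation, all layers are exposed with probability at most $16q/m$. Otherwise $x_m$ is uniform given the exposed layers, and the output is correct with probability at most $1/2$. Averaging over the coins gives $2/3\le1/2+8q/m$, so $q\ge m/48$.

*More users.* If $n>m+2$, add copies of the hub. For $\lambda<H(\{o\})$, Lemma III.1 puts all copies within a prefix in one block, so they act as a single user. For $\lambda\ge H(\{o\})$, every copy is a singleton block, and the answer does not depend on the key. Thus $\lambda^*$ is unchanged, and each call is simulated by one call on the original system. ∎

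### C. Optimality of the MDA

*Proof of Corollary IV.2.* For the lower bounds, take the largest $m\le n-2$ with $(17m)^{4m}\le M$.

Each call of the MDA either ends it or strictly coarsens its partition, and all its partitions refine the fundamental one. After $n-2$ calls it has therefore stopped or holds a partition with two blocks, which must be fundamental. This proves (a).

For (b), put $p_k=|\mathcal P_k|-1$ and $\Delta_k=\lambda_k-\lambda_{k+1}$. The MDA stops within two calls once $\Delta_k=0$, so suppose $\Delta_0,\dots,\Delta_J>0$. At $\lambda_k$, the partition $\mathcal P_{k+1}$ is at least as good as $\mathcal P_{k+2}$. Hence
$$p_{k+1}\Delta_k\ge p_{k+2}(\Delta_k+\Delta_{k+1}).$$
For $z_k=\Delta_{k+1}/\Delta_k$, this gives $\prod_{k<J}(1+z_k)\le n$. Since entropies are integers, $\prod_{k<J}z_k=\Delta_J/\Delta_0\ge1/(n^2M)$. Convexity of $u\mapsto\ln(1+e^u)$ now gives, for $J\ge\ln n$,
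$$(n^2M)^{-1/J}\le n^{1/J}-1\le\frac{2\ln n}{J}.$$
We have $\ln n\le(\ln M)^{1/2}$. So either $J<(\ln M)^{3/4}$ or $\big((\ln M)^{1/4}/2\big)^J\le M^3$. In both cases $J=O(\ln M/\ln\ln M)$. ∎

## V. Number of SFM Calls

By Theorem IV.1, a deterministic algorithm that relies on complete runs of CoordSatCapFus makes at least $(n-1)(n-2)$ SFM calls in the worst case. We now allow arbitrary SFM calls.

### A. Lower Bound

**Theorem V.1.** *Deciding from SFM calls alone whether a given sum-rate is achievable takes exactly $n-1$ calls deterministically in the worst case, and at least $n/6$ calls with randomization. The lower bounds hold for finite linear sources with $H(V)=6$ symbols, and also for finding $R_{\rm ACO}(V)$.*

*Proof.* CoordSatCapFus gives the upper bound.

Over a field with at least $n$ elements, let user $i$ observe $(\mathsf W_0,\mathsf W_1+a_i\mathsf W_2)$. Here $\mathsf W_0$ consists of four symbols, $\mathsf W_1,\mathsf W_2$ are single symbols, and all six are independent and uniform. Distinct coefficients $a_i$ give $H_0(X)=4+\min\{|X|,2\}$ for $X\ne\emptyset$. Making the coefficients of one pair $e$ equal gives a function $H_e$ that differs from $H_0$ only in $H_e(e)=5$.

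The minimum sum-rate is the maximum, over partitions with at least two blocks, of the number of blocks of entropy $5$ divided by $|\mathcal P|-1$. It is $n/(n-1)$ for $H_0$ and $(n-1)/(n-2)$ for $H_e$. So it suffices to bound the cost of distinguishing $H_0$ from the $H_e$.

Fix a call $(r,\mathcal L)$. On $\mathcal L$, let $G$ be $H_0-r$ minus its minimum, so that $G\ge0$. Call a pair $e$ *visible* if $e\in\mathcal L$ and $G(e)\le1$. Only visible pairs can change the answer.

For disjoint nonempty $X,Y\in\mathcal L$,
$$G(X)+G(Y)\ge G(X\cup Y)+G(\emptyset)+4\ge4.$$
Hence no two visible pairs are disjoint. Nor can $\{i,j\},\{i,k\},\{j,k\}$ all be visible: submodularity would give $G(\{i\})\le2$, and then $G(\{i\})+G(\{j,k\})\le3$. All visible pairs therefore share one user.

Run the algorithm on $H_0$. After at most $n-2$ calls, some pair $e$ avoids all these shared users, and $H_e$ gives the same answers. For a randomized algorithm with $q$ expected calls on $H_0$, a uniform pair is ever visible with probability at most $2q/n$. This probability must be at least $1/3$. ∎

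### B. A Nearly Matching Algorithm

Algorithm 1 keeps an interval around $\lambda^*$ and stops whenever a truncation of $V$ shows that its parameter equals $\lambda^*$. It then has the outputs of the MDA after one more call of CoordSatCapFus. It uses the following procedure, which is given in Appendix B.

**Lemma V.2.** *Given $a<\lambda^*<b$, a procedure Zoom uses $O(\log n)$ truncations in expectation, and either finds $\lambda^*$ or returns $a'<\lambda^*<b'$ with*
$$b'-a'\le\frac{\min\{\lambda^*-a,\ b-\lambda^*\}}{4n^2}.$$

**Algorithm 1.** Draw a uniform ordering of $V$, with prefixes $V_i$. Set $a=-1$ and $b=H(V)+1$. Repeat the following round.

1. Compute $\mathcal P_b(V)$ and the entropies of its blocks. Sort the blocks $B_1,B_2,\dots$ by the position of their last member.
2. Add the blocks one at a time by Lemma III.2 with $\lambda=a$, until the first fusion occurs, say at $B_j$. Put $W=B_1\cup\dots\cup B_j$.
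3. Find all critical values of $W$ in $(a,b)$.
4. By binary search among these values and $a,b$, find consecutive ones with $a_0<\lambda^*<b_0$.
5. Set $(a,b)\leftarrow\text{Zoom}(a_0,b_0)$.

**Theorem V.3.** *For every source, Algorithm 1 finds $R_{\rm ACO}(V)$, the fundamental partition and an optimal rate vector without error. It makes $O(n\log^3n)$ SFM calls in expectation, counting each entropy evaluation as a call.*

The proof is in Appendix B. There is no conflict with Theorem IV.1. Step 3 may solve linearly many truncation problems, but they share all steps except the last and cost one SFM call each.

## VI. Conclusion

Among deterministic algorithms that use only truncation calls, the MDA finds the minimum sum-rate with the least possible worst-case number of calls. Its subroutine tests a sum-rate with the least possible deterministic number of SFM calls. Nevertheless, the randomized number of SFM calls for the whole problem lies between $n/6$ and $O(n\log^3n)$. We have not closed this logarithmic gap, derandomized Algorithm 1, or determined the optimal number of truncation calls for fewer than $n^{\ln n}$ packets.

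## Appendix A: Proof of Lemma IV.3

Part (b) follows by downward induction from $g_{m+1}=0$. If $x_t=1$, then $Y_t^+=Y_{t+1}^+$ and $\nu_t=\nu_{t+1}$. If $x_t=0$, then (2) applies to $Y_t^+$ with $k=m-t$.

For the other parts, regard $g_t$ as a multilinear polynomial in $y_v$, $v\in N_t$. For $g=\sum_Sg_S\prod_{v\in S}y_v$, define
$$\|g\|=\max_S m^{|S|}|g_S|.$$
On $0/1$ vectors, $|g|\le(1+1/m)^m\|g\|\le3\|g\|$. If $y$ is a new variable, multiplying by $y$ or by $1-y$ multiplies the norm by $m$.

We claim that $g_t$ has integer coefficients, that those of degree at least two are nonnegative, and that $\|g_t\|\le9m^2\delta_t$. This holds for $g_{m+1}=0$. Assume it for $t+1$, write $y=y_{v_t}$, and recall that $\delta_t=343m^3\delta_{t+1}$.

*Case $x_t=1$.* By (2),
$$g_t=y\,g_{t+1}-9m\delta_{t+1}(1-y)\sum_{v\in N_{t+1}}y_v .$$
The linear coefficients of $g_{t+1}$ have absolute value at most $9m\delta_{t+1}$, so each monomial $yy_v$ has a nonnegative coefficient. Higher coefficients are inherited from $g_{t+1}$. Moreover,
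$$\|g_t\|\le18m^3\delta_{t+1}\le9m^2\delta_t.\tag{5}$$

*Case $x_t=0$.* Let $Q=g_{t+1}+\delta_t\big(1+|Y^-_{t+1}|+\sum_{v\in N_{t+1}}y_v\big)$. Then $\|Q\|\le9m^2\delta_{t+1}+2m\delta_t\le3m\delta_t$, and
$$g_t=(1-y)Q-3m\delta_t\,y\Big[(1+\tfrac1m)^{m-t}-\prod_{v\in N_{t+1}}\big(1+\tfrac{y_v}m\big)\Big].$$
For $S\ne\emptyset$, the coefficient of $y\prod_{v\in S}y_v$ is $3m\delta_tm^{-|S|}-Q_S\ge0$. The coefficients of degree at least two without $y$ are those of $g_{t+1}$. All coefficients are integers because $m^m$ divides $\delta_t$. The bracket has norm at most $2$, so $\|g_t\|\le3m^2\delta_t+6m^2\delta_t$. This proves the claim.

Now $\psi=\nu_1(1+\sum_vy_v)+g_1$ and $\|g_1\|\le\nu_1$, which gives (a). For (c), we have $|g_{t+1}|\le27m^2\delta_{t+1}<\delta_t/4$. If $x_t=1$, then (5) gives $|g_t|\le54m^3\delta_{t+1}<\delta_t/4$. ∎

## Appendix B: Proof of Theorem V.3

*Proof of Lemma V.2.* By (1), the number $\gamma=h_b(V)-\hat h_b(V)$ satisfies $b-\lambda^*\le\gamma\le n(b-\lambda^*)$.

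We next find a similar estimate of $\lambda^*-a$. For $\emptyset\ne C\subsetneq V$, let
$$\theta(C)=\hat h_a(C)+\hat h_a(V\setminus C)-h_a(V),$$
which costs two truncations. It equals $h_a[\mathcal P]-h_a(V)$ for some partition with at least two blocks, so $\theta(C)\ge\lambda^*-a$. If $\lambda\ge\lambda^*$ and $C$ is a block of $\mathcal P=\mathcal P_\lambda(V)$, then
$$\theta(C)\le h_\lambda[\mathcal P]-h_\lambda(V)+(|\mathcal P|-1)(\lambda-a)\le(n-1)(\lambda-a).\tag{6}$$

Start with $\beta=b$. Draw a uniform block $C$ of $\mathcal P_\beta(V)$ and put $\lambda=a+\theta(C)/n$. By (6), $\lambda<\beta$. If $\lambda<\lambda^*$, stop: we have $\lambda^*-a\le\theta(C)<n(\lambda^*-a)$. Otherwise replace $\beta$ by $\lambda$ and repeat.

When we repeat, (6) shows that no old block $C'$ with $\theta(C')\ge\theta(C)$ remains a block. With probability at least $1/2$, at least half of the old blocks satisfy this inequality. The number of blocks then falls by at least a quarter. So the expected number of repetitions is $O(\log n)$.

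Both $[b-\gamma,b]$ and $[a,a+\theta(C)]$ contain $\lambda^*$. Take the shorter one, test its endpoints, and bisect it $\lceil\log_2(4n^3)\rceil$ times. ∎

**Cost of a round.** A fusion occurs in step 2 because $\mathcal P_a(V)=\{V\}$ and $\mathcal P_b(V)\ne\{V\}$. Steps 1 and 2 use $O(n)$ SFM calls.

The optimal partition of $W\setminus B_j$ is $\{B_1,\dots,B_{j-1}\}$ at both $a$ and $b$, and hence throughout $[a,b]$. By Lemma III.2, one SFM call gives $\hat h_\lambda(W)$ and a supporting line at any $\lambda\in[a,b]$. This function has at most $n$ linear pieces. Querying the intersection of two neighbouring known lines either confirms a breakpoint or finds a new piece, as in [6]. Step 3 therefore uses $O(n)$ calls.

Steps 4 and 5 use $O(\log n)$ truncations in expectation. Given the past, a round thus costs $O(n\log n)$ expected calls. It remains to bound the number of rounds by a function of the ordering with expectation $O(\log^2n)$.

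**Cores.** For $\varepsilon>0$, call $X$ *$\varepsilon$-tight* if it is a union of at least two blocks of $\mathcal P_{\lambda^*+\varepsilon}(V)$ and $I(X)>\lambda^*-\varepsilon$. The family of $\varepsilon$-tight sets contains $V$ and grows with $\varepsilon$.

For users $u,v$ in different blocks of $\mathcal P_{\lambda^*+\varepsilon}(V)$, intersect all $\varepsilon$-tight sets that contain both. Call the result an *$\varepsilon$-core*. Every $\varepsilon$-tight set contains an $\varepsilon$-core.

**Lemma B.1.** *Every $\varepsilon$-core is $2n^2\varepsilon$-tight. Over all $\varepsilon>0$, there are at most $n^3$ distinct cores.*

*Proof.* Put $\beta=\lambda^*+\varepsilon$. On nonempty unions of blocks of $\mathcal P_\beta(V)$, let $F=h_\beta-\hat h_\beta\ge0$. By Lemma III.1, $\hat h_\beta$ is additive over these blocks. Submodularity then gives $F(X\cap Y)\le F(X)+F(Y)$ whenever $X\cap Y\ne\emptyset$.

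By (1), every $\varepsilon$-tight set has $F\le2(n-1)\varepsilon$. A core $C$ is an intersection of at most $n$ such sets, since one set suffices for each omitted user. Hence $F(C)\le2n(n-1)\varepsilon$, and (1) gives $I(C)\ge\beta-F(C)>\lambda^*-2n^2\varepsilon$. Also, $C$ is a union of at least two blocks of $\mathcal P_\beta(V)$, and so of every finer partition.

For fixed $u,v$, the core shrinks as $\varepsilon$ grows. Each pair therefore contributes at most $n$ cores. ∎

Define
$$d(U)=\inf\{\varepsilon>0: U\text{ contains an }\varepsilon\text{-core}\},$$
with $\inf\emptyset=\infty$. This function depends only on the source and does not increase when $U$ grows. The *position* of a round is the position $i$ of the last member of $B_j$. Thus $W$ is the union of the blocks of $\mathcal P_b(V)$ contained in $V_i$.

**Lemma B.2.** *If consecutive rounds have positions $i$ and $i'$, then $d(V_{i'})<d(V_i)$.*

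*Proof.* In the first round, let $\rho=\min\{\lambda^*-a_0,\ b_0-\lambda^*\}$. Suppose that $X\subseteq V_i$ is $\varepsilon$-tight for some $\varepsilon<\rho$. Since $\lambda^*+\varepsilon<b$, the set $X$ is a union of blocks of $\mathcal P_b(V)$, so $X\subseteq W$.

By Lemma III.1, $X$ lies in one block $Z$ of $\mathcal P_{\lambda^*-\varepsilon}(W)$. As $W$ has no critical value in $(a_0,b_0)$, the set $Z$ is also a block of $\mathcal P_{\lambda^*+\varepsilon}(W)$. Thus $I(Z)>\lambda^*+\varepsilon$, and $X$ lies in one block of $\mathcal P_{\lambda^*+\varepsilon}(V)$. This contradicts tightness. By Lemma B.1, $d(V_i)\ge\rho/(2n^2)$.

The next round starts with an interval $(a',b')$ of length $\varepsilon'\le\rho/(4n^2)$. The set fused in its step 2 lies in $V_{i'}$. It is a union of at least two blocks of $\mathcal P_{b'}(V)$ and has $I>a'$, so it is $\varepsilon'$-tight. Hence $d(V_{i'})\le\rho/(4n^2)$. ∎

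**Number of rounds.** By Lemma B.2, the number of rounds is at most one plus the number of indices $i$ with $d(V_i)<d(V_{i-1})$. In particular the algorithm stops, which it does only on finding $\lambda^*$.

For $i<n$, put $k_i=4n\ln n/(n-i)$. A fixed set with more than $k_i$ users lies in $V_i$ with probability at most $(i/n)^{k_i}\le n^{-4}$. By Lemma B.1, $V_i$ contains a core of that size with probability at most $1/n$.

Condition on the set $V_i$. If $d(V_i)$ is finite, fix one of the finitely many cores in $V_i$ that attains it. The inequality $d(V_i)<d(V_{i-1})$ requires the $i$th user to lie in this core, and that user is uniform in $V_i$. The inequality therefore has probability at most $1/n+k_i/i$. The expected number of rounds is at most
$$2+\sum_{i=1}^{n-1}\Big(\frac1n+\frac{4n\ln n}{i(n-i)}\Big)=O(\log^2n).$$
This completes the proof of Theorem V.3. ∎
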